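# The cost of inferring a Gaussian noise intensity by trajectory-matching approximate Bayesian computation: sharp bounds over all norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Bayesian computation (ABC) for stochastic kinetic models often accepts a simulation when it is close, in some norm, to the observed trajectory. We ask whether any norm can remove the resulting curse of dimensionality. For the noise intensity of a Gaussian model with known mean and covariance shape the answer is no, and we determine the optimal cost over all norms and thresholds fixed independently of the data.

Given enough observations, placing posterior mass $1-p$ within relative error $h$ of the truth costs $\exp\{(2+o(1))h^{-2}\log(1/h)\log(1/p)\}$ simulations per accepted sample as $h,p\to0$. Recovering the exact posterior distribution function from $n\to\infty$ observations costs $(n!)^{1/4+o(1)}$. The first lower bound extends to birth/death and certain steady-state reaction network models in the large-population limit.

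For continuously observed Brownian noise with bounded drift, we show that every path-space norm dominating the $L^1$ norm gives an inconsistent posterior. Weaker, but still exponential, cost bounds hold for data-dependent convex acceptance regions and, if accuracy is required over a range of intensities, for arbitrary fixed functions of the residuals.

## Author Summary

Some reaction rates leave no trace in the average behavior of a system. For example, raising the birth and death rates of a population by the same amount changes only the size of its fluctuations. A common way to estimate rates is to keep those simulations that track the data closely. We prove that, when the fluctuations are Gaussian, this method needs exponentially many simulations to estimate their size accurately, whichever norm measures closeness. Multilevel sampling over acceptance thresholds does not avoid this cost. A nonlinear summary of the data does.

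## Introduction

The likelihood of a discretely observed biochemical reaction network is rarely available, so rate parameters are often inferred by *approximate Bayesian computation* (ABC) [1–3]. A simulated trajectory is accepted if its distance from the data is below a threshold, $\epsilon$. Small thresholds are accurate but expensive.

Warne, Baker and Simpson [1] proposed reducing this expense with a multilevel Monte Carlo estimator of the posterior *cumulative distribution function* (CDF); see also [4, 5]. They compare a simulation $\mathbf X_s$ with data $\mathbf X_d$ at $N_t$ times through

$$\rho^2=\frac1{N_t}\sum_{i}\frac{|\mathbf X_s(t_i)-\mathbf X_d(t_i)|^2}{|\mathbf X_d(t_i)|^2}.\tag{1}$$

Their analysis assumes a bias of order $\epsilon^\alpha$ and a cost of order $\epsilon^{-\gamma}$. They study the dependence on $N_t$ numerically, and identify the curse of dimensionality as unresolved. Equation (1) is only one possible distance, and considerable effort goes into finding better ones [6, 7]. It is therefore natural to ask what the best norm can achieve.

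Existing theory treats a given distance. Convergence rates for data of fixed dimension are derived in [8, 9], and the bias for hidden Markov models in [10]. Consistency is known for fixed-dimensional summaries whose limits identify the parameter [11]. The acceptance probability is also a small ball probability with a random center. Dereich and Lifshits [12] study these for general norms when the data and simulation have the same Gaussian law. We know of no earlier lower bound on the cost of ABC that holds for all norms, uniformly in the dimension of the data.

In this study, we obtain such a bound, with the sharp constant, for the intensity of Gaussian noise. We also prove that every norm biases this parameter downwards, by an amount controlled by the cost exponent $\gamma$. Both results follow from the geometry of the accepted simulations. To resolve the intensity without bias, ABC must fix the simulated noise in many directions, and each such direction lowers the acceptance probability.

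Two ingredients are borrowed. The norm that attains our bound comes from the classical calculation for Gaussian random codebooks in rate–distortion theory [13]. The control of third moments by a Poincaré inequality is familiar from stochastic localization [14].

## Methods

In this section, we describe the models, the ABC algorithm, and our measures of accuracy and cost.

### Reaction networks and their Gaussian limits

We consider observation vectors of the form

$$X=m+\sqrt v\,Z\in\mathbb R^n,\qquad Z\sim N(0,\Sigma),\qquad v=e^\theta,\tag{2}$$

where the *noise intensity*, $v$, is unknown. Here, $n$ is the number of recorded values. Equation (2) arises from reaction networks with a large system size, $V$, as the following examples show. Appendix S4 verifies both limits.

#### Example 1: Birth/death

Consider the reactions $X\to2X$ and $X\to\emptyset$, with rate constants $(v+r)/2$ and $(v-r)/2$. The net growth rate, $r$, is known and $v>|r|$. If $X(0)=V$, then the values of $(X(t)-Ve^{rt})/\sqrt V$ at $n$ distinct positive times converge in law to $N(0,v\Sigma)$, where $\Sigma$ does not depend on $v$.

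#### Example 2: Fluctuations about a steady state

Consider a mass-action network in the classical volume scaling, with rate constants $vk_1,\dots,vk_M$ and known $k_j>0$. Let $\mathbf X(0)=V\mathbf x^*+O(1)$, where $\mathbf x^*$ is a positive steady state. Observe the network at a fixed number of equally spaced times in a window of length $T_V$, where $T_V\to0$ and $VT_V\to\infty$. The normalized displacements again converge to $N(0,v\Sigma)$. The degradation/production model of [1], started at its steady state, is a special case.

### Parameter inference: ABC rejection

Let $x$ be the data, $\pi$ the prior density of $\theta$, and $K:\mathbb R^n\to[0,1]$ an acceptance kernel.

**Algorithm 1** ABC rejection sampling

1. Draw $\theta$ from $\pi$.
2. Simulate $X$ with intensity $e^\theta$.
3. With probability $K(X-x)$ return $\theta$; otherwise go to line 1.

The acceptance probability at $\theta$ is $\ell_\theta(x)=\mathbb E_\theta K(X-x)$. The output has the *ABC posterior* density $\pi_K(\theta\,|\,x)\propto\ell_\theta(x)\pi(\theta)$.

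### Assumptions

1. Simulations follow Equation (2), with known $m$ and known nonsingular $\Sigma$. The data follow Equation (2) with $v_0=e^{\theta_0}$.
2. The prior density is continuous and positive on a compact interval, $\Theta$, with $\theta_0$ in its interior. We write $\Omega=\max\pi/\min\pi$.
3. The kernel is even, log-concave, positive on a nonempty open set, and chosen independently of the data.

Assumption 3 covers $K(z)=\mathbb 1\{\|z\|<\epsilon\}$ for every norm or seminorm, and we use "norm" for both. It therefore allows arbitrary weights, subsampling, differencing, filtering and linear summary statistics. It also covers the Gaussian, Laplace and Epanechnikov kernels built from any norm.

### Accuracy and cost

We call the ABC posterior *$(h,p)$-accurate* if

$$\pi_K\left(|\theta-\theta_0|>h\,\middle|\,x\right)\le p.$$

For small $h$, this bounds the relative error in $v$. We measure cost by

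$$B=\left(\int_\Theta\ell_\theta(x)\pi(\theta)\,d\theta\right)^{-1},\qquad B_h=\left(\max_{|\theta-\theta_0|\le h}\ell_\theta(x)\right)^{-1}.\tag{3}$$

The first quantity is the expected number of simulations in Algorithm 1. The second is the cost of one acceptance even when $\theta$ is chosen in the most favorable way near $\theta_0$. Accuracy implies $B\ge(1-p)B_h$. Accuracy and cost both depend on $x$, and the probabilities in our theorems refer to the random data.

## Results

We first give the optimal cost and its consequences. We then turn to bias, and finally relax Assumption 3. All proofs are in the Supporting Information.

### Optimal cost over all norms

**Theorem 1.** *Let Assumptions 1 and 2 hold, fix $\eta\in(0,1)$, and put*

$$Q=h^{-2}\log(1/h)\log(1/p).$$

*There is an $h_0>0$, depending only on $\eta$, $\pi$ and $\theta_0$, such that (a) and (b) hold for all $h,p<h_0$.*

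*(a) For every $n$ and every kernel satisfying Assumption 3,*

$$\mathbb P\left(\pi_K\text{ is }(h,p)\text{-accurate and }\log B_h<(2-\eta)Q\right)\le\eta.$$

*(b) Suppose $n\ge(4+\eta)h^{-2}\log(1/p)$. There are a norm and a threshold, not depending on $\theta_0$, for which, with probability at least $1-\eta$, the posterior is $(h,p)$-accurate and $\log B\le(2+\eta)Q$.*

*(c) For every fixed $p\in(0,1)$, statement (a) holds for all $h<c$ with $(2-\eta)Q$ replaced by $c\,h^{-2}\log(1/h)$. Here $c>0$ depends only on $p$, $\eta$, $\pi$ and $\theta_0$.*

The lower bounds do not depend on $n$, so collecting more observations cannot reduce the cost. The optimal norm in (b) retains about $4h^{-2}\log(1/p)$ whitened coordinates and discards the rest.

The cost is caused by the comparison of trajectories, since the statistical problem itself is easy. Suppose we accept when $\log|\Sigma^{-1/2}(X-m)|^2$ is within $h/4$ of its observed value. A chi-squared tail bound then gives $(h,p)$-accuracy with high probability, at cost $B=O(1/h)$, once $n\ge Ch^{-2}\log(1/p)$.

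### Cost of the posterior CDF

Let $\Delta_n$ be the largest absolute difference between the ABC and exact posterior CDFs.

**Corollary 1.** *Let $n\to\infty$ under Assumptions 1–3, with $\pi$ and $\theta_0$ fixed and any sequence of kernels. If $\Delta_n\to0$ in probability, then*

$$\log B\ge\left(\tfrac14-o_{\mathbb P}(1)\right)n\log n.$$

*The Mahalanobis norm, with a suitable threshold, attains this bound and has $\Delta_n\to0$ in probability.*

*If only $\mathbb P(\Delta_n\le\delta)\to1$ for some $\delta<1/2$, then for each $\eta>0$ there is a $c>0$ such that $\log B\ge cn\log n$ with probability at least $1-\eta$ for all large $n$.*

The telescoping estimator of [1] has the same expectation as ordinary ABC at its finest threshold, and needs at least one accepted sample there. Under our assumptions, it therefore cannot avoid this factorial growth, whatever the levels and sample numbers. The same holds for any sampler that requires a fresh simulation to pass the final acceptance test near $\theta_0$. This does not conflict with a polynomial cost bound for one fixed data set, but shows how such a bound must deteriorate with $n$.

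### Reaction networks

**Corollary 2.** *Let Assumption 2 hold. Suppose a family of models has observations $X^{V,\theta}\in\mathbb R^n$ such that, for each $\theta\in\Theta$,*

$$(X^{V,\theta}-m_V)/c_V\Rightarrow N(0,e^\theta\Sigma)\quad\text{as }V\to\infty.$$

*Here $n$ is fixed, $\Sigma$ is nonsingular, and $m_V$ and $c_V>0$ do not depend on $\theta$. Then Theorem 1(a) and (c) hold for every sequence of kernels satisfying Assumption 3, with $B$ in place of $B_h$ and with the probability replaced by its upper limit as $V\to\infty$.*

*In Examples 1 and 2, this also holds for the distance in Equation (1) with any deterministic thresholds.*

### Bias at a given cost

For the kernel $K(\cdot/\epsilon)$, define

$$F(\theta,\epsilon)=\mathbb E\left[-\log\ell_\theta(x)\right],\qquad\gamma=-\epsilon\,\partial_\epsilon F.$$

Thus, $F$ is the mean logarithmic cost and $\gamma$ is the local version of the cost exponent in [1]. A minimizer of $F$ in $\theta$ maximizes the expected ABC log-likelihood, and so is the value that ABC targets.

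**Theorem 2.** *Let Assumptions 1 and 3 hold, with $K$ not constant. At every point where $\partial_\theta F=0$,*

$$1-\frac v{v_0}\ge\exp\left(-\frac{2F}{\gamma}\right).\tag{4}$$

Equation (4) holds in every dimension and contains no unspecified constant. The bias is always downwards, and can only be small if $F/\gamma$ is large.

### Inconsistency for continuously observed paths

For a whole path, $F$ typically grows like a power of $1/\epsilon$. The ratio $F/\gamma$ then fails to diverge, and the bias persists as $\epsilon\to0$.

**Theorem 3.** *Let $Z$ be a centered Gaussian element of a separable Banach space. Suppose that, for some $a,c>0$ and all small $\epsilon$,*

$$-\log\mathbb P(\|Z\|\le\epsilon)\ge c\,\epsilon^{-a}.$$

*Simulate $X=\sqrt vZ$, let the data have intensity $v_0$, and accept when $\|X-x\|\le\epsilon$. Let Assumption 2 hold, with $\theta_0+\log(1-e^{-2/a})\in\Theta$. Then, for every $\kappa>1-e^{-2/a}$, there is a sequence of thresholds tending to zero along which*

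$$\pi_K(v>\kappa v_0\,|\,x)\to0\quad\text{in probability}.$$

*If $Z$ is Brownian motion on $[0,1]$, the same holds when the data and simulations solve $dX=b(X)\,dt+\sqrt v\,dZ$, with $X(0)=0$. The drift may depend on $v$ and on other unknown parameters, provided it is measurable and uniformly bounded.*

Brownian motion satisfies the hypothesis with $a=2$ for the $L^1$ norm [17], and hence for every norm that dominates it. These include the $L^q$, supremum and Hölder norms, the last with exponent below $1/2$. For all of them, the posterior escapes below any multiple of the true intensity greater than $1-1/e\approx0.632$.

### Beyond fixed norms

Finally, we relax Assumption 3 in two ways.

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(a) Let $K$ be log-concave and positive on a nonempty open set. It need not be even, and may depend arbitrarily on the data. If $[\theta_0-2h,\theta_0+h]\subset\Theta$, then $(h,p)$-accuracy implies*

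$$\log B_h\ge\frac1{e^{3h}-1}\log\frac{1-p}{2\Omega p}.$$

*(b) Fix a neighborhood $J\subset\Theta$ of $\theta_0$. There is a $c>0$, depending only on $J$, $\pi$ and $\theta_0$, such that the following holds for $h,p<c$ and $\eta\in(0,1/4)$. Let $K:\mathbb R^n\to[0,1]$ be any measurable kernel chosen independently of the data. Suppose that, for every true value in $J$, the posterior is $(h,p)$-accurate with probability at least $1-\eta$. Then, at $\theta_0$, with probability at least $1-4\eta$,*

$$\log B\ge c\,h^{-1}\log(1/p)-\log(1/\eta).$$

Part (a) covers data-dependent weights, and thresholds chosen as quantiles of simulated distances. Part (b) covers every fixed distance that depends only on the residuals, $X-x$, whether or not it is convex.

## Conclusion

In this study, we find the least cost at which norm-based ABC can infer a Gaussian noise intensity. It is exponential in $h^{-2}\log(1/h)$ for relative accuracy $h$, and factorial in the number of observations for the posterior CDF. Neither a better norm nor multilevel sampling over thresholds removes this growth. Rates that act only through fluctuations should instead be inferred from nonlinear summaries, such as sums of squared increments.

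Our results have several limits. The cost bounds concern one noise parameter, and Corollary 2 takes the large-population limit first. They say nothing about rates identified by the mean trajectory. They do not cover post-processing of the ABC posterior, or methods that manipulate the random inputs of the simulator [16]. We have not optimized $h_0$ or the constants $c$. Two questions remain open: the optimal cost for the larger classes of kernels in Theorem 4, and whether $1-1/e$ is the best constant for Brownian motion.

## References

1. Warne DJ, Baker RE, Simpson MJ. Accelerating computational Bayesian inference for stochastic biochemical reaction network models using multilevel Monte Carlo sampling. Preprint.
2. Toni T, Welch D, Strelkowa N, Ipsen A, Stumpf MPH. Approximate Bayesian computation scheme for parameter inference and model selection in dynamical systems. Journal of the Royal Society Interface. 2009;6:187–202.
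3. Sunnåker M, Busetto AG, Numminen E, Corander J, Foll M, Dessimoz C. Approximate Bayesian computation. PLOS Computational Biology. 2013;9:e1002803.
4. Warne DJ, Baker RE, Simpson MJ. Multilevel rejection sampling for approximate Bayesian computation. Computational Statistics & Data Analysis. 2018;124:71–86.
5. Jasra A, Jo S, Nott D, Shoemaker C, Tempone R. Multilevel Monte Carlo in approximate Bayesian computation. Stochastic Analysis and Applications. 2019;37:346–360.
6. Prangle D. Adapting the ABC distance function. Bayesian Analysis. 2017;12:289–309.
7. Wang Y, Nott DJ. Learning the distance for ABC and localized neural posterior estimation. 2026; arXiv:2606.22981.
8. Blum MGB. Approximate Bayesian computation: a nonparametric perspective. Journal of the American Statistical Association. 2010;105:1178–1187.
9. Barber S, Voss J, Webster M. The rate of convergence for approximate Bayesian computation. Electronic Journal of Statistics. 2015;9:80–105.
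10. Dean TA, Singh SS. Asymptotic behaviour of approximate Bayesian estimators. 2011; arXiv:1105.3655.
11. Frazier DT, Martin GM, Robert CP, Rousseau J. Asymptotic properties of approximate Bayesian computation. Biometrika. 2018;105:593–607.
12. Dereich S, Lifshits MA. Probabilities of randomly centered small balls and quantization in Banach spaces. Annals of Probability. 2005;33:1397–1421.
13. Dembo A, Kontoyiannis I. Source coding, large deviations, and approximate pattern matching. IEEE Transactions on Information Theory. 2002;48:1590–1615.
14. Eldan R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geometric and Functional Analysis. 2013;23:532–569.
15. Ethier SN, Kurtz TG. Markov Processes: Characterization and Convergence. Wiley; 1986.
16. Prangle D, Everitt RG, Kypraios T. A rare event approach to high-dimensional approximate Bayesian computation. Statistics and Computing. 2018;28:819–834.
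17. Li WV, Shao QM. Gaussian processes: inequalities, small ball probabilities and applications. In: Handbook of Statistics 19. North-Holland; 2001. p. 533–597.
18. Prékopa A. On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum. 1973;34:335–343.
19. Brascamp HJ, Lieb EH. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. Journal of Functional Analysis. 1976;22:366–389.
20. Ranga Rao R. Relations between weak and uniform convergence of measures with applications. Annals of Mathematical Statistics. 1962;33:659–680.
21. Bogachev VI. Gaussian Measures. American Mathematical Society; 1998.

# Supporting Information

## S1. Geometry of the accepted simulations

An affine change of coordinates preserves our conditions on $K$, so we take $m=0$ and $\Sigma=I$. Let $W$ be standard normal, with density $\phi$. We use two standard results:

- A convolution of log-concave functions is log-concave [18].
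- If a probability density is a log-concave function times $\phi$, then $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ [19]. In particular, $\operatorname{Var}f\le\tau\,\mathbb E|\nabla f|^2$ under $N(0,\tau I)$.

For fixed $\theta$, put $\xi=e^{-\theta/2}x$ and $\tilde K(u)=K(e^{\theta/2}u)$, so that

$$\ell_\theta=\int\tilde K(u)\phi(u+\xi)\,du.\tag{5}$$

Let $\nu$ be the law of $W$ conditional on acceptance. Its density is $\tilde K(w-\xi)\phi(w)/\ell_\theta$. Define

$$\psi_\theta=-\log\ell_\theta,\qquad g=\mathbb E_\nu W,\qquad H=I-\operatorname{Cov}_\nu W.$$

Let $\lambda_i$ be the eigenvalues of $H$, and let $\|H\|_2=(\sum_i\lambda_i^2)^{1/2}$. The function

$$\varphi(\lambda)=-\frac{\log(1-\lambda)}\lambda=\sum_{j\ge0}\frac{\lambda^j}{j+1}$$

is convex, increasing and at least one on $[0,1)$.

**Lemma 1.** *Let $K$ be log-concave and positive on a nonempty open set. Then:*

*(i) $\nabla_\xi\psi=g$, $\nabla_\xi^2\psi=H$ and $2\partial_\theta\psi=\operatorname{tr}H-|g|^2$, where $\partial_\theta$ holds $x$ fixed.*

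*(ii) $0\le\lambda_i<1$.*

*(iii) $2\psi\ge|g|^2+\sum_i\lambda_i(\varphi(\lambda_i)-1)$.*

*(iv) $e^\theta\psi_\theta$ is nondecreasing in $\theta$.*

*(v) As functions of $\xi$, $g$ is $1$-Lipschitz, and $H$ is $2$-Lipschitz in the norm $\|\cdot\|_2$.*

*Proof.* Differentiating Equation (5) gives the first two identities in (i). Differentiating the $N(0,e^\theta I)$ density gives $2\partial_\theta\log\ell=\mathbb E_\nu|W|^2-n$, which is the third.

For (ii), $\psi$ is convex in $\xi$ by [18], so $\lambda_i\ge0$. The covariance of $\nu$ is nonsingular, so $\lambda_i<1$.

For (iii), the relative entropy of $\nu$ with respect to $N(0,I)$ is $\psi+\mathbb E_\nu\log\tilde K(W-\xi)\le\psi$. Among laws with a given mean and covariance, the Gaussian minimizes this entropy. Hence,

$$2\psi\ge|g|^2-\operatorname{tr}H-\log\det(I-H).$$

Statements (i)–(iii) give $\partial_\theta\psi\ge-|g|^2/2\ge-\psi$, which proves (iv).

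The first part of (v) follows from (i) and (ii). For the second, note that $W-\xi$ has density proportional to $\tilde K(u)\exp(-|u|^2/2-\langle\xi,u\rangle)$ under $\nu$. Write $\bar W=W-g$. The derivative of $H$ in a unit direction $e$ is therefore $\mathbb E_\nu[\langle e,\bar W\rangle\bar W\bar W^{\mathrm T}]$. For a symmetric matrix $A$, the Cauchy–Schwarz inequality, (ii) and [19] give

$$\left|\mathbb E_\nu\left[\langle e,\bar W\rangle\langle\bar W,A\bar W\rangle\right]\right|^2\le\operatorname{Var}_\nu\langle\bar W,A\bar W\rangle\le4\,\mathbb E_\nu|A\bar W|^2\le4\|A\|_2^2.$$

Taking the supremum over $\|A\|_2\le1$ completes the proof. ∎

We now let the data be random, so that $\xi\sim N(0,\tau I)$ with $\tau=e^{\theta_0-\theta}$.

**Lemma 2.** *Under Assumption 3,*

$$\mathbb E|g|^2\le\tau\,\mathbb E\|H\|_2^2.\tag{6}$$

*If $\tau\le2$, then $Y_\theta=(|g|-\sqrt\tau\|H\|_2)_+$ satisfies $\mathbb EY_\theta^2\le100$.*

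*Proof.* Since $K$ is even, $g$ is odd in $\xi$ and has mean zero. Applying the Gaussian Poincaré inequality to each component of $g$ gives Equation (6).

Put $R=\|H\|_2$. By Lemma 1(v), $\operatorname{Var}|g|\le\tau$ and $\operatorname{Var}R\le4\tau$. Hence, $\mathbb E|g|\le\sqrt\tau(\mathbb ER+2\sqrt\tau)$, and

$$Y_\theta\le\big||g|-\mathbb E|g|\big|+\sqrt\tau\,|R-\mathbb ER|+2\tau.$$

The $L^2$ norm of the right-hand side is at most $\sqrt\tau+4\tau<10$. ∎

## S2. Lower bounds on the cost

The next lemma limits how quickly the acceptance probability can fall as $\theta$ decreases.

**Lemma 3.** *Let Assumptions 1 and 3 hold, and let $0<w<e^{-4}$, $\zeta\in(0,1]$ and $\eta\in(0,1)$. With probability at least $1-\eta$, for all $\theta_0-w\le\theta_1\le\theta_2\le\theta_0+w$,*

$$\psi_{\theta_1}-\psi_{\theta_2}\le\frac{(1+\zeta)^2w^2e^{4w}}{2(\log(1/w)-3)}\,\psi_{\theta_2}+\frac{200}{\zeta\eta}.\tag{7}$$

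*Proof.* Let $|\theta-\theta_0|\le w$ and $a_\theta=(1+\zeta w)e^{\theta_0-\theta}$. Then $a_\theta\le e^{2w}\le1+3w$. From $|g|\le\sqrt\tau\|H\|_2+Y_\theta$ we obtain

$$|g|^2\le a_\theta\|H\|_2^2+\frac{2Y_\theta^2}{\zeta w}.$$

By Lemma 1(i), it follows that

$$-\partial_\theta\psi\le\frac\mu2+\frac{Y_\theta^2}{\zeta w},\qquad\mu=a_\theta\|H\|_2^2-\operatorname{tr}H.$$

Suppose $\mu>0$, and put $\bar\lambda=\|H\|_2^2/\operatorname{tr}H$. Then $1/a_\theta<\bar\lambda<1$, so

$$\mu\le(a_\theta-1)\operatorname{tr}H,\qquad\varphi(\bar\lambda)\ge-\log(1-1/a_\theta)\ge\log\frac1{3w}.$$

Lemma 1(iii) and Jensen's inequality, with weights $\lambda_i/\operatorname{tr}H$, give

$$2\psi\ge(\varphi(\bar\lambda)-1)\operatorname{tr}H\ge(\log(1/w)-3)\operatorname{tr}H.$$

Whatever the sign of $\mu$, we therefore have

$$-\partial_\theta\psi_\theta\le\frac{(a_\theta-1)_+}{\log(1/w)-3}\,\psi_\theta+\frac{Y_\theta^2}{\zeta w}.\tag{8}$$

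We integrate Equation (8) over $[\theta_1,\theta_2]$. On this interval, $\psi_\theta\le e^{2w}\psi_{\theta_2}$ by Lemma 1(iv). Since $a_\theta\le e^{\theta_0+\zeta w-\theta}$,

$$\int_{\theta_0-w}^{\theta_0+w}(a_\theta-1)_+\,d\theta\le\int_0^{(1+\zeta)w}(e^s-1)\,ds\le\tfrac12(1+\zeta)^2w^2e^{2w}.$$

Finally, Lemma 2 and Markov's inequality give $\int_{\theta_0-w}^{\theta_0+w}Y_\theta^2\,d\theta\le200w/\eta$ with probability at least $1-\eta$. ∎

*Proof of Theorem 1(a) and (c).* Suppose the posterior is $(h,p)$-accurate. Let $\theta_2$ maximize $\ell_\theta$ on $[\theta_0-h,\theta_0+h]$, so that $\psi_{\theta_2}=\log B_h$. For $L>1$, let $\theta_1$ minimize $\ell_\theta$ on $[\theta_0-Lh,\theta_0-h]$. Both intervals lie in $\Theta$ when $h$ is small. Comparing their posterior masses gives

$$(L-1)h\,\ell_{\theta_1}\le\Omega\frac p{1-p}\,2h\,\ell_{\theta_2},$$

that is,

$$\psi_{\theta_1}-\psi_{\theta_2}\ge\log\frac{(L-1)(1-p)}{2\Omega p}.\tag{9}$$

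We apply Lemma 3 with $w=Lh$. For (a), take $L=1+\zeta$. Outside an event of probability $\eta$, Equations (7) and (9) show that accuracy implies

$$\log B_h\ge\frac{2(\log(1/w)-3)}{(1+\zeta)^4h^2e^{4w}}\left(\log\frac1p-C\right)$$

for $p\le1/2$, where $C$ depends only on $\zeta$, $\eta$ and $\Omega$. Choosing $\zeta$ small, and then $h_0$ small, proves (a).

For (c), take $\zeta=1$, and choose $L$ so that the right-hand side of Equation (9) is at least $1+200/\eta$. Equation (7) then gives $\log B_h\ge(\log(1/w)-3)/(2w^2e^{4w})$, which has the required order. ∎

## S3. The optimal norm and the posterior CDF

Retain $k\ge2$ whitened coordinates, and write $x$ for the retained data. Accept when the Euclidean distance in $\mathbb R^k$ is below $\sqrt{kD}$, where $D\le1$. Put $e^{\hat\theta}=|x|^2/k$. Then $\hat\theta-\theta_0=O_{\mathbb P}(k^{-1/2})$.

**Lemma 4.** *If $\hat\theta\in\Theta$, then, for $\theta\in\Theta$ and with constants depending only on $\Theta$,*

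$$\partial_\theta\log\ell_\theta=\frac k2\left(e^{\hat\theta-\theta}-1+O(D)\right),\qquad\log B\le\frac k2\log\frac1D+O(k).$$

*Proof.* Let $U=X-x$, conditional on acceptance. Then $2\partial_\theta\log\ell=e^{-\theta}\mathbb E|x+U|^2-k$, and $|U|^2\le kD$.

Given $|U|$, the cosine $z$ of the angle between $U$ and $-x$ has density proportional to $(1-z^2)^{(k-3)/2}e^{\beta z}$, where $\beta=e^{-\theta}|x||U|$. Integration by parts gives

$$\mathbb Ez=\frac{\beta\,\mathbb E(1-z^2)}{k-1}\in\left[0,\frac\beta{k-1}\right].$$

Hence, $|\mathbb E\langle x,U\rangle|\le e^{-\theta}|x|^2kD/(k-1)=O(kD)$, which proves the first claim.

The acceptance ball contains a cube of volume $(4D)^{k/2}$, and the simulation density on the ball is at least $e^{-O(k)}$. This proves the second claim. ∎

*Proof of Theorem 1(b).* Take $k=\lceil(4+\eta)h^{-2}\log(1/p)\rceil$ and $D=\zeta h$, with $\zeta$ small. For small $p$, we have $|\hat\theta-\theta_0|\le\zeta h$ with probability at least $1-\eta$. Put $q(s)=s+e^{-s}-1$. On this event, Lemma 4 gives

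$$\left|\log\frac{\ell_{\theta_0+s}}{\ell_{\theta_0}}+\frac k2q(s)\right|\le C\zeta kh|s|,$$

where $C$ depends only on $\Theta$.

By convexity, $q(s)\ge h(1-h)|s|/2$ for $|s|\ge h$. The likelihood ratio there is thus at most $e^{-bkh|s|}$, where $b=(1-h)/4-C\zeta$. For $|s|\le1/(kh)$, it is at least $1/e$. The posterior mass of $|s|>h$ is therefore at most $(e\Omega/b)e^{-bkh^2}$.

Choose $\zeta$ and $h$ so small that $b(4+\eta)>1+\eta/8$. The mass is then at most $p$ for small $p$. Finally, Lemma 4 gives $\log B\le(2+\eta/2+o(1))Q$. ∎

*Proof of Corollary 1.* Take $k=n$. The exact posterior density is proportional to $\pi(\theta)\exp\{-nq(\theta-\hat\theta)/2\}$, and $q(s)\ge cs^2$ on bounded sets. By dominated convergence, the posterior law of $\sqrt{n/2}\,(\theta-\hat\theta)$ tends to $N(0,1)$ in total variation, in probability.

Let $D=1/(\sqrt n\log n)$. By Lemma 4, the ABC and exact log-likelihoods differ by a constant plus $o(\sqrt n\,|\theta-\hat\theta|)$. The ABC posterior therefore has the same limit, so $\Delta_n\to0$. Lemma 4 also gives $\log B\le(1/4+o(1))n\log n$.

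For the lower bound, choose $A$ so that $\sqrt{n/2}\,|\hat\theta-\theta_0|\le A$ with probability at least $1-\eta$. Let $L>A$ and $h=L\sqrt{2/n}$. On this event, for large $n$, the exact posterior mass of $|\theta-\theta_0|>h$ is below $p=e^{-(L-A)^2/2}$ by a fixed margin. The corresponding ABC mass exceeds it by at most $2\Delta_n$.

If $\Delta_n\to0$ and $L$ is large, Theorem 1(a) therefore applies, with

$$Q=\tfrac18(1-A/L)^2(1+o(1))\,n\log n.$$

Letting $L\to\infty$ and then $\eta\to0$ proves the bound. If $\Delta_n\le\delta<1/2$, choose $L$ so that $p+2\delta<1$ and apply Theorem 1(c). ∎

## S4. Passage to reaction networks

In Example 1, $X(t)$ is a sum of $V$ independent copies of the process with one founder. That process has mean $e^{rt}$ and covariance $v\,e^{r(s+t)}\int_0^{\min(s,t)}e^{-ru}\,du$. The limit follows from the central limit theorem.

In Example 2, put $Z_V(s)=(\mathbf X(sT_V)-\mathbf X(0))/\sqrt{VT_V}$. While $Z_V$ is bounded, its drift is $O(T_V)+O(\sqrt{T_V/V})$, because $\mathbf x^*$ is a steady state. Its jumps tend to zero. Its predictable quadratic variation tends to

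$$sv\sum_jf_j\boldsymbol\nu_j\boldsymbol\nu_j^{\mathrm T},$$

where $\boldsymbol\nu_j$ are the reaction vectors and $f_j>0$ are the steady-state fluxes at $v=1$. The martingale central limit theorem [15, Theorem 7.1.4] gives a Brownian limit. This limit is nondegenerate in coordinates on the span of the $\boldsymbol\nu_j$.

*Proof of Corollary 2.* Work in the normalized coordinates. Couple the data $x_V$ with Gaussian data $x$ so that $x_V\to x$ almost surely.

Weak convergence to an absolutely continuous law is uniform over measurable convex sets [20]. A log-concave kernel with values in $[0,1]$ is an average of indicators of convex sets. Also, the total variation distance between two translates of a Gaussian law tends to zero with the translation. Hence, by bounded convergence,

$$\int_\Theta\sup_K\left|\ell^V_\theta(x_V)-\ell_\theta(x)\right|\pi(\theta)\,d\theta\to0\quad\text{almost surely}.\tag{10}$$

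Fix $B_0$. On the event that the network cost is at most $B_0$, Equation (10) shows that the two posteriors differ by $o(1)$ in total variation, and that the two costs have ratio $1+o(1)$. An accurate network posterior with cost at most $B_0$ thus gives an $(h,p')$-accurate Gaussian posterior with cost at most $2B_0$, for any fixed $p'>p$ and large $V$. Now apply Theorem 1(a) with $\eta/2$ and $p'=2p$, or Theorem 1(c) with $p'=(1+p)/2$, and use $B\ge(1-p')B_h$.

In Examples 1 and 2, the ratios of the weights in Equation (1) to their deterministic counterparts tend to one in probability. The acceptance region therefore lies between the $1\pm o_{\mathbb P}(1)$ dilations of a deterministic ellipsoid. Such a dilation changes a fixed Gaussian law by $o_{\mathbb P}(1)$ in total variation. Equation (10) thus holds in probability with this ellipsoid as the Gaussian kernel, and the same argument applies. ∎

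## S5. Bias and inconsistency

Put $\kappa=v/v_0=1/\tau$, and define

$$d=\mathbb E\operatorname{tr}H,\qquad\bar\lambda=\mathbb E\|H\|_2^2/d,\qquad S=2\partial_\theta F.$$

If $K$ is not constant, then $\psi$ is even, convex and not constant in $\xi$, so $d>0$. The bounds $|g|\le|\xi|$ and $\operatorname{tr}H\le n$ justify differentiation under the expectation. Thus, $S=d-\mathbb E|g|^2$.

The acceptance probability is unchanged by $(\theta,x,\epsilon)\mapsto(\theta+2s,e^sx,e^s\epsilon)$. Differentiating in $s$ gives $-\epsilon\partial_\epsilon\psi=2\partial_\theta\psi+\langle\xi,g\rangle$. Gaussian integration by parts gives $\mathbb E\langle\xi,g\rangle=d/\kappa$. Together with Equation (6), Lemma 1(iii) and Jensen's inequality, this yields

$$d=\kappa(\gamma-S),\qquad\bar\lambda\ge\kappa(1-S/d),\qquad2F+S\ge d\,\varphi(\bar\lambda).\tag{11}$$

*Proof of Theorem 2.* Set $S=0$ in Equation (11). Then $\kappa\le\bar\lambda<1$ and $\gamma>0$, and

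$$2F\ge\kappa\gamma\,\varphi(\kappa)=-\gamma\log(1-\kappa).\qquad∎$$

*Proof of Theorem 3.* We may assume $\kappa<1$. Fix $1-e^{-2/a}<\kappa_1<\kappa$, and put $v_1=\kappa_1v_0$ and $v_2=\kappa v_0$. In this proof, we index $\psi$ and $F$ by $v$.

Gaussian measures are log-concave [21], and

$$\ell=\mathbb P\left(Z\in v^{-1/2}(x+\epsilon\mathcal B)\right),$$

where $\mathcal B$ is the closed unit ball. Hence, $\psi$ is convex in $v^{-1/2}$, and also convex in $\epsilon$.

*Step 1: finite dimensions.* We claim there are $a'<a$ and $c'>0$, independent of the dimension and norm, such that

$$\gamma(v_1,\epsilon)\ge a'F(v_1,\epsilon)\quad\Longrightarrow\quad F(v_2,\epsilon)\ge(1+c')F(v_1,\epsilon).\tag{12}$$

Suppose that $\gamma\ge a'F$ and $S<c_1F$ at $v_1$, with $c_1>0$ small. Equation (11) gives $d>\kappa_1(a'-c_1)F$ and $\bar\lambda\ge\kappa_1-c_1/(a'-c_1)$. Hence,

$$2+c_1>\kappa_1(a'-c_1)\,\varphi\!\left(\kappa_1-\frac{c_1}{a'-c_1}\right).$$

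As $a'\to a$ and $c_1\to0$, the right-hand side tends to $-a\log(1-\kappa_1)>2$. We can therefore fix $a'$ and $c_1$ so that $\gamma\ge a'F$ forces $S\ge c_1F$. Convexity in $v^{-1/2}$ gives $F(v_2)\ge F(v_1)+(1-\sqrt{v_1/v_2})S$, which proves Equation (12).

*Step 2: choice of thresholds.* Write the norm as $\sup_i|f_i|$, for a sequence of continuous linear functionals $f_i$. The seminorms $\max_{i\le j}|f_i|$ give finite-dimensional problems, with $\psi^{(j)}\uparrow\psi$ and $F_j\uparrow F$.

We have $F(v_0,\epsilon)<\infty$ by [12, Lemma 4.1]. Lemma 1(iv) then gives $F(v,\epsilon)<\infty$ for $v\le v_0$. These functions are convex in $\epsilon$, so they are continuous, and the convergence is locally uniform in $\epsilon$ by Dini's theorem.

Suppose that $F(v_2,\epsilon)<(1+c')F(v_1,\epsilon)$ for all $\epsilon\le\epsilon_0$. On any interval $[\epsilon_1,\epsilon_0]$, the same then holds for $F_j$ when $j$ is large. By Equation (12), $\gamma_j<a'F_j$ at $v_1$ throughout that interval. Integrating, and letting $j\to\infty$, gives

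$$F(v_1,\epsilon_1)\le(\epsilon_0/\epsilon_1)^{a'}F(v_1,\epsilon_0).$$

However, Anderson's inequality [21] states that a centered ball has at least the Gaussian measure of any of its translates. Hence,

$$\psi_v\ge c\,(\epsilon/\sqrt v)^{-a}\tag{13}$$

for small $\epsilon$, which is a contradiction because $a'<a$. There is therefore a sequence $\epsilon\to0$ along which $F(v_2,\epsilon)\ge(1+c')F(v_1,\epsilon)$.

*Step 3: the posterior.* In finite dimensions, the Poincaré inequality and Lemma 1(iii) give $\operatorname{Var}\psi\le\tau\,\mathbb E|g|^2\le2\tau F$. This passes to the limit by monotone convergence. By Equation (13), $F\to\infty$, so $\psi/F\to1$ in probability at $v_1$ and $v_2$.

Along our sequence, $\psi_{v_2}\ge(1+c'/2)\psi_{v_1}$ with probability tending to one. On this event, convexity in $v^{-1/2}$ gives

$$\psi_v\ge\psi_{v_2}\ \text{ for }v\ge v_2,\qquad\psi_v\le(1-c'')\psi_{v_2}\ \text{ for }v\in[v_1,v'],\tag{14}$$

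with fixed $v'>v_1$ and $c''>0$. The posterior mass of $v>v_2$ is then at most $Ce^{-c''\psi_{v_2}}$, which tends to zero.

*Step 4: drift.* Let $P$ and $P_0$ be the path laws with and without drift, at the same $v$. By Girsanov's theorem and Hölder's inequality, for every event $A$ and every $k\ge2$,

$$P(A)\le e^{Ck}P_0(A)^{1-1/k},\qquad P_0(A)\le e^{Ck}P(A)^{1-1/k}.$$

The constant $C$ is uniform in the parameters. By Equation (13), the drift therefore multiplies $\psi$ by $1+o(1)$, uniformly, and the gap in Equation (14) persists. The law of the data is absolutely continuous with respect to its driftless counterpart, so convergence in probability also persists. ∎

## S6. Kernels beyond fixed norms

*Proof of Theorem 4(a).* Fix $x$, and hence $K$. Choose $\theta_1$ and $\theta_2$ as in Equation (9), with $L=2$. Lemma 1(iv) does not require evenness, and gives $\psi_{\theta_1}-\psi_{\theta_2}\le(e^{3h}-1)\psi_{\theta_2}$. Combining this with Equation (9) proves the claim. ∎

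*Proof of Theorem 4(b).* Write $\ell(v,x)$ for the acceptance probability. Let $\Omega'$ be the ratio of the maximum to the minimum of the prior density of $v$. Choose $\delta>0$ so that the logarithms of all values in $[v_0-2\delta,v_0+2\delta]$ lie in $J$. For small $h$, put

$$w=v_0(e^h-1)\le\delta,\qquad M=\lfloor\delta/w\rfloor,\qquad u_k=v_0-(M-k)w,\quad0\le k\le M.$$

Let $x_0\sim N(0,u_0I)$, and obtain $x_{k+1}$ from $x_k$ by adding independent $N(0,wI)$ noise. Then $x_k$ is a data set of intensity $u_k$. Since the kernel sees only the residual, this noise can be transferred from the data to the simulation:

$$\mathbb E[\ell(v,x_{k+1})\,|\,x_0,\dots,x_k]=\ell(v+w,x_k).$$

Consequently, the variables

$$G_k=\int_{u_k-w}^{v_0+2\delta-kw}\ell(v,x_k)\,dv$$

satisfy

$$\mathbb E[G_{k+1}\,|\,x_0,\dots,x_k]=\int_{u_k+w}^{v_0+2\delta-kw}\ell(v,x_k)\,dv\le G_k.$$

The accuracy window for $u_k$ lies in $[u_k-w,u_k+w]$. If the posterior for $x_k$ is accurate, the last bound therefore improves to $\sigma G_k$, where $\sigma=\Omega'p/(1-p)$. For small $p$, we have $\sigma<1$.

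Let $N$ be the number of indices $k<M$ at which the posterior is accurate. Iterating these bounds gives

$$\mathbb E[\sigma^{-N}G_M]\le\mathbb EG_0\le4\delta.$$

Markov's inequality gives $\mathbb P(N<M/2)\le2\eta$ and $\mathbb P(\sigma^{-N}G_M>4\delta/\eta)\le\eta$. The posterior for $x_M$, which has intensity $v_0$, is accurate with probability at least $1-\eta$, and in that case $1/B\le CG_M$. Hence, with probability at least $1-4\eta$,

$$\log B\ge\frac M2\log\frac1\sigma-\log\frac{4C\delta}\eta.$$

Since $M$ is of order $1/h$, the result follows for small $h$ and $p$. ∎
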